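# Learning the Identified Set in Regression Discontinuity Designs with a Discrete Running Variable

Claude

*Autonomous unpublished manuscript*

**Abstract.** With a discrete running variable, a bound on the second derivative of the conditional expectation function only partially identifies the regression discontinuity parameter. We ask how quickly an honest confidence interval (CI) can shrink to the identified set. We derive this set in closed form and show that, with $G$ support points below the cutoff, the best possible uniform rate is $N^{-1/2^{G-1}}$. Each additional support point thus halves the exponent, although the set depends only on finitely many means. We also find the exact minimax constant, the best rate at each individual function, and the minimax rate under a bound on a derivative of any higher order. A CI that slightly inflates the smoothness constant attains all of these rates.

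## 1. Introduction

In many regression discontinuity designs (RDDs), the running variable takes only a moderate number of values. The conditional expectation function (CEF) of the outcome must then be extrapolated from the last untreated support point to the cutoff. Kolesár and Rothe (2018, KR from here on) propose to control this extrapolation by bounding the second derivative of the CEF by a constant $K$. Their bounded second derivative (BSD) interval is honest: it covers the average treatment effect (ATE) uniformly over all CEFs that satisfy the bound.

If the support is fixed, no honest CI can shrink to a point. The most one can hope for is that it shrinks to the identified set, which consists of the ATEs compatible with the bound and with the population means at the support points. Imbens and Wager (2019) define this set, and Jun and Lee (2025) observe that distant support points can shorten it. The CIs in these papers and in KR do not attempt to estimate it. Since the set depends on finitely many means, one might expect that it can be learned at the usual rate $N^{-1/2}$.

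In this paper, we show that it cannot. Suppose that the cutoff is a support point, as in KR's applications, and that there are $G$ support points below it. We measure the performance of a CI by the expected length of the part that lies outside the identified set. The smallest worst-case value of this excess length among honest CIs is of exact order

$$N^{-1/2^{G-1}}.$$

The rate is $N^{-1/4}$ with three support points and $N^{-1/8}$ with four. With twelve, as in KR's first application, it is $N^{-1/2048}$. The same rate is minimax for estimating the identified set. If the bound is placed on the $r$th derivative, the rate is $N^{-1/(2r^{G-r})}$. Our upper and lower bounds hold in finite samples, allow for unequal spacing, and match up to constants that do not depend on $G$.

For a bounded second derivative and equally spaced support points, we obtain sharper results. The identified set is given by a simple recursion. It is strictly shorter than the limit of the BSD interval unless the means below the cutoff lie on a line, and it can be half as long. We derive the exact asymptotic minimax constant, and the best possible rate at every individual CEF.

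We also give a CI that attains the best rate at every CEF simultaneously. It computes the identified set from the sample means, with $K$ inflated by a critical value of order $N^{-1/2}$. The construction shows when the slow rates matter. They arise when $K$ is close to the smallest value compatible with the population means. This is where a sensitivity analysis ends up if $K$ is lowered until the model is refuted, as in Masten and Poirier (2021). In contrast, the value of $K$ at which a given conclusion breaks down can always be estimated at the rate $N^{-1/2}$.

These findings differ from what is known about other partially identified models. Rambachan and Roth (2023) show that fixed-length CIs shrink to the identified set only when that set has maximal length, and they obtain power against $N^{-1/2}$ alternatives under polyhedral restrictions. Bounds given by a finite linear program are Lipschitz in the data if the constraint matrix is known, and can be discontinuous if it is estimated (Voronin, 2025). In our problem, the constraints are known and the bounds are continuous, but the restriction is not polyhedral.

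The deterministic part of the problem belongs to approximation theory. Interpolants with the smallest derivative were studied by Favard (1940), Glaeser (1973) and de Boor (1975). The range of values of interpolants with a bounded derivative can be described by perfect splines (Gaffney and Powell, 1976; Micchelli, Rivlin and Winograd, 1976). To our knowledge, the sharp modulus of continuity of this range, which we derive in Theorem 2, is new. Exponents of the form $2^{-k}$ are familiar from error bounds for degenerate convex quadratic and semidefinite systems (Wang and Pang, 1994; Sturm, 2000), and for $r=2$ the mechanism behind our lower bound is of the same kind. The constants in those bounds depend on the particular system. A minimax result requires uniformity over all CEFs, which we obtain by a different argument.

Section 2 presents an example, and Section 3 describes the model. Section 4 studies the identified set, and Section 5 contains the results on inference. Section 6 concludes. Proofs are in the appendix.

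## 2. An Example of an Unstable Identified Set

Let the support points below the cutoff be $-1,\dots,-G$, and let $K=1$. Suppose that the mean outcome is zero at the first $G-1$ of these points, and equals $-1+\theta$ at the most distant one.

If $\theta=0$, the last three means have second difference $-1$. This is possible only if the second derivative of the CEF equals $-1$ throughout the last two gaps between support points. The next second difference is zero, which forces the second derivative to equal $+1$ on the adjacent gap. It must then equal $-1$ on the following gap, and so on. The most distant mean therefore pins down the slope of the CEF at $-1$, and the identified set has length one. The BSD interval has length at least two.

Now let $\theta$ be small and positive. A second difference gives little weight to curvature near the ends of its range, so the second derivative can change sign on an interval of length $\sqrt\theta$. This creates slack of about $2\sqrt\theta$ in the next second difference, and each further step towards the cutoff takes another square root. Table 1 reports the value $\theta_G$ at which the length of the identified set has grown from 1 to 1.5, computed from Theorem 1 below.

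**Table 1.** Change in the most distant mean that lengthens the identified set by one half.

| $G$ | 3 | 4 | 5 | 6 | 8 | 12 |
|---|---|---|---|---|---|---|
| $\theta_G$ | $8.6\cdot10^{-2}$ | $1.9\cdot10^{-3}$ | $9.3\cdot10^{-7}$ | $2.1\cdot10^{-13}$ | $3.3\cdot10^{-53}$ | $1.7\cdot10^{-849}$ |

Choose the mean at the cutoff so that the moving endpoint reaches zero at $\theta=\theta_G$. At $\theta=0$, the sign of the ATE is then identified with a margin of one half. Yet a valid test of no effect has essentially no power until the standard error of the most distant mean is of order $\theta_G$.

## 3. Econometric Framework

### 3.1. Model and identified set

We consider a sharp RDD in which units are treated if the running variable is at least zero. The running variable has finite support, which includes zero. The support points below the cutoff are $-x_1,\dots,-x_G$, where $0=x_0<x_1<\dots<x_G$. Let $\mu$ denote the CEF, let $m_g=\mu(-x_g)$, and write $m=(m_0,\dots,m_G)$. The ATE is
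$$\tau=m_0-\lim_{x\uparrow0}\mu(x).$$

Fix an integer $r\ge2$ and a constant $K>0$. The class $\mathcal M_r(K)$ consists of the functions whose derivative of order $r-1$ is Lipschitz with constant $K$ on $(-\infty,0)$ and on $[0,\infty)$. KR's class is $\mathcal M_2(K)$. We assume that $G>r$, and put
$$n=G-r,\qquad \gamma=r^{-n}.$$

The smallest smoothness constant under which the means $m$ are compatible with an ATE of $t$ is
$$K^*(m,t)=\min\left\{\|f^{(r)}\|_\infty: f(0)=m_0-t,\ \ f(x_g)=m_g\text{ for }g=1,\dots,G\right\}.$$
Here $f(x)$ plays the role of $\mu(-x)$. The minimum is attained by the Arzelà–Ascoli theorem, and $K^*$ is a seminorm in $(m,t)$. The identified set is
$$I(m,K)=\{t:K^*(m,t)\le K\}.$$
It is a compact interval, which is nonempty if and only if $K\ge\underline K(m)\equiv\min_tK^*(m,t)$. Support points above zero do not affect it.

### 3.2. Honesty and excess length

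We condition on the running variable, and treat the average outcomes at the support points as independent normal variables with known variances. In particular,
$$\bar Y_g=m_g+e_g,\qquad e_g\sim\mathcal N(0,s_g^2),\qquad g=0,\dots,G.$$
Let $\Delta$ be the largest of the gaps $x_g-x_{g-1}$, and let $s$ be the largest of the $s_g>0$. Let $L\ge1$ be such that all gaps are at least $\Delta/L$ and all $s_g$ are at least $s/L$. The relevant measure of noise is
$$\eta=s/(K\Delta^r).$$
Statements about $N\to\infty$ refer to a fixed support and a fixed $K$, with each standard error proportional to $N^{-1/2}$.

Fix $\alpha\in(0,1/2)$. A possibly randomized confidence set $\mathcal C$ is *honest* if $P_\mu(\tau\in\mathcal C)\ge1-\alpha$ for all $\mu\in\mathcal M_r(K)$. Writing $|\cdot|$ for Lebesgue measure, we define its excess length and the minimax excess length as
$$\mathcal E_\mu(\mathcal C)=\mathbb E_\mu|\mathcal C\setminus I(m,K)|,\qquad \mathcal R=\inf_{\mathcal C\text{ honest}}\ \sup_{\mu\in\mathcal M_r(K)}\mathcal E_\mu(\mathcal C).$$
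We write $\Phi$ for the standard normal distribution function and $z_{1-\alpha}$ for its $1-\alpha$ quantile. Throughout, $c$ and $C$ denote positive constants that depend only on $(r,L,\alpha)$, and may change from line to line.

## 4. Theoretical Properties of the Identified Set

### 4.1. Bounded second derivative

Suppose that $r=2$ and $x_g=g\Delta$. Define the effect implied by linear extrapolation, and the normalized second differences, as
$$t_0=m_0-2m_1+m_2,\qquad d_i=\frac{m_i-2m_{i+1}+m_{i+2}}{K\Delta^2},\quad i=1,\dots,n.$$
Let $\psi(x)=2\sqrt x-x$ on $[0,1]$, with $\psi(x)=0$ for $x<0$ and $\psi(x)=1$ for $x>1$. Starting from $y^+_{n+1}=y^-_{n+1}=1$, compute
$$w_i^\pm=y_{i+1}^\mp\pm d_i,\qquad y_i^\pm=\psi(w_i^\pm),\qquad i=n,\dots,1.\tag{4.1}$$

**Theorem 1.** *Let $r=2$ and $x_g=g\Delta$. The identified set is nonempty if and only if all $w_i^\pm$ are nonnegative. In that case,*
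$$I(m,K)=\left[t_0-K\Delta^2y_1^+,\ \ t_0+K\Delta^2y_1^-\right].$$
*Its length lies between $K\Delta^2$ and $2K\Delta^2$, and equals $2K\Delta^2$ if and only if all $d_i$ are zero. If $\max_i|d_i|\le1/2$, the set is nonempty and has length at least $\frac74K\Delta^2$.*

When all means are zero, the ATE can be $\pm K\Delta^2$. Every linear estimator therefore has worst-case bias at least $K\Delta^2$, and every BSD interval has length at least $2K\Delta^2$. The interval centered at the sample analog of $t_0$ attains this length in the limit. By Theorem 1, that limit is the identified set only if the means below the cutoff are collinear. This is consistent with the bounds of Low (1997) and Armstrong and Kolesár (2018), which limit the possible improvement at linear CEFs.

The last statement of the theorem gives a simple rule. KR bound the smoothness constant from below using three support points at a time, and below the cutoff the best such bound is $K\max_i|d_i|$. If $K$ is at least twice this bound, the identified set fills at least seven eighths of the limiting BSD interval. The fact that the set is nonempty in this case is due to Favard (1940).

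### 4.2. Derivatives of any order

For general $r$ and general spacing, we study how the identified set responds to a relaxation of the bound. For $\underline K(m)\le K$, let
$$\rho_m(\epsilon)=|I(m,K+\epsilon)|-|I(m,K)|,\qquad\epsilon\ge0.$$
Since $K^*$ is convex, $\rho_m$ is concave and nondecreasing, with $\rho_m(0)=0$.

**Theorem 2.** *(i) For every $m$ with $\underline K(m)\le K$ and every $\epsilon\ge0$,*
$$\rho_m(\epsilon K)\le CK\Delta^r(\epsilon^\gamma+\epsilon).$$

*(ii) There is a CEF $\mu^0\in\mathcal M_r(K)$ whose ATE is an endpoint of its identified set, and which has the following property. For every $\epsilon\in(0,1]$, some $\mu^1\in\mathcal M_r(K)$ agrees with $\mu^0$ at all support points other than $-x_G$, differs from it by at most $\epsilon K\Delta^r$ at $-x_G$, and has an ATE that lies at least $cK\Delta^r\epsilon^\gamma$ beyond that endpoint.*

Part (ii) extends the example in Section 2, and part (i) shows that no CEF is less stable. To prove part (i), we write each endpoint as the best of a family of bounds that are linear in $m$. A nearly optimal bound may put enormous weights on the means. We sort these weights by size, and show that large jumps between consecutive weights can be reduced at almost no cost. Accuracy $\delta$ can therefore be achieved with weights of size roughly $\delta^{-r^n}$.

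## 5. Honest Confidence Intervals

### 5.1. Inflating the smoothness constant

The variable $W=K^*(e,0)$ measures the curvature needed to interpolate the noise $e=(e_0,\dots,e_G)$. Its distribution is known and can be simulated. Let $\kappa$ be its $1-\alpha$ quantile, and define
$$\widehat{\mathcal C}=I(\bar Y,K+\kappa).$$
This is a set expansion in the spirit of Chernozhukov, Hong and Tamer (2007), with $K^*$ as the criterion function. In the setting of Theorem 1, it is computed by running (4.1) on the sample means, with $K+\kappa$ in place of $K$. An empty interval indicates that the data reject the bound.

Following Cai, Low and Xia (2013), we compare $\widehat{\mathcal C}$ at each CEF with the best honest procedure for that CEF, which has excess length $\mathcal E^*_\mu=\inf_{\mathcal C\text{ honest}}\mathcal E_\mu(\mathcal C)$.

**Proposition 1.** *With probability at least $1-\alpha$, the interval $\widehat{\mathcal C}$ contains $I(m,K)$ for all $K$ simultaneously. In particular, it is honest. Moreover, for every $\mu\in\mathcal M_r(K)$,*
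$$c\,G^{-r-1/2}\rho_m(s/\Delta^r)\ \le\ \mathcal E^*_\mu\ \le\ \mathcal E_\mu(\widehat{\mathcal C})\ \le\ C\sqrt{\log G}\ \rho_m(s/\Delta^r).$$

For a fixed support, $\widehat{\mathcal C}$ thus converges at the best possible rate at every CEF.

### 5.2. The minimax rate

Our main result identifies the worst of these rates. Let $d_H$ denote the Hausdorff distance.

**Theorem 3.** *If $\eta^2\log G\le1$, then*
$$cK\Delta^r\eta^\gamma\ \le\ \mathcal R\ \le\ \sup_{\mu\in\mathcal M_r(K)}\mathcal E_\mu(\widehat{\mathcal C})\ \le\ CK\Delta^r\eta^\gamma.$$
*The same lower and upper bounds hold for $\inf_{\widehat I}\sup_{\mu\in\mathcal M_r(K)}\mathbb E_\mu d_H(\widehat I,I(m,K))$, where the infimum is over all estimators of the identified set.*

For a fixed support, the rate is $N^{-\gamma/2}$, which equals $N^{-1/2^{G-1}}$ when $r=2$. Because the constants do not depend on $G$, the theorem also applies when the support grows. The ratio $\mathcal R/(K\Delta^r)$ then tends to zero if and only if $r^G/\log(1/\eta)\to0$. If $\eta$ decreases like a power of $N$, the identified set can be learned uniformly only when $G$ stays below $\log_r\log N$ by a diverging amount.

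### 5.3. Exact results for a bounded second derivative

The recursion (4.1) consists of two separate chains, $(w_1^+,w_2^-,w_3^+,\dots)$ and $(w_1^-,w_2^+,w_3^-,\dots)$. In each chain, count the zeros that precede the first entry greater than or equal to one, or all zeros if there is no such entry. Let $k(m)$ be the larger of the two counts. Also let
$$\omega=\frac{(s_{G-2}^2+4s_{G-1}^2+s_G^2)^{1/2}}{K\Delta^2}$$
be the standard error of the sample analog of $d_n$.

**Theorem 4.** *Let $r=2$ and $x_g=g\Delta$, and let $N\to\infty$.*

*(i) For every fixed $\mu\in\mathcal M_2(K)$, both $\mathcal E^*_\mu$ and $\mathcal E_\mu(\widehat{\mathcal C})$ are of exact order $N^{-1/2^{k(m)+1}}$.*

*(ii) With $Z\sim\mathcal N(0,1)$ and $\gamma=2^{2-G}$,*
$$\mathcal R=(1+o(1))\cdot4K\Delta^2\,(\omega/4)^\gamma\ \mathbb E\left[(Z+z_{1-\alpha})_+^\gamma\right].$$

All values of $k(m)$ from 0 to $G-2$ occur. A linear CEF has $k(m)=0$. If $d_i=0$ for $i<k$ and $d_i=-1$ for $i\ge k$, then $k(m)=k$. The case $k=1$ is a quadratic with curvature $K$, which is the function that maximizes the bias in KR's construction. There, the identified set is half as long as the limiting BSD interval, and it can be approached at the rate $N^{-1/4}$ but no faster.

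The proof of part (ii) exhibits a CI that attains the constant. To first order, the minimax excess length depends on the noise only through the three support points *farthest* from the cutoff.

**Remark 1.** The slow rates require the bound to be nearly binding. If $\underline K(m)\le(1-\xi)K$ for some $\xi>0$, concavity gives $\rho_m(\epsilon)\le\epsilon|I(m,K)|/(\xi K)\le2\Delta^r\epsilon/\xi$. The excess length of $\widehat{\mathcal C}$ is then at most $Cs\sqrt{\log G}/\xi$.

**Remark 2.** The breakdown value of the conclusion $\tau\neq0$, in the sense of Masten and Poirier (2020), is $K^*(m,0)$. By the triangle inequality, its sample analog has error at most $W$. It can therefore be estimated at the rate $N^{-1/2}$ uniformly over all CEFs, and $K^*(\bar Y,0)-\kappa$ is a lower confidence bound for it.

**Remark 3.** Our lower bounds carry over to any larger model that includes normal outcomes, since the averages are sufficient in the normal submodel. The upper bounds in Proposition 1 and Theorem 3 use normality only to compute $\kappa$ and to bound $\mathbb E\max_g|e_g|$.

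## 6. Conclusions

With a discrete running variable, a smoothness bound generally identifies more than the BSD interval reveals. Honest CIs can recover this information, but the uniform rate at which they can do so deteriorates extremely quickly with the number of support points.

For a bounded second derivative and equal spacing, the results suggest the following. If $K$ is at least twice the three-point lower bound, the BSD interval loses little in large samples. If $K$ is smaller and the averages are precise relative to $K\Delta^2$, the interval $\widehat{\mathcal C}$ can be up to one half shorter. With noisy averages, $\kappa$ is large and the BSD interval remains the natural choice. Finally, when a sensitivity analysis extends to the smallest values of $K$ compatible with the data, the breakdown value is a much more stable summary than estimated bounds.

## A. Proofs of Results in Section 4

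By rescaling, we take $K=\Delta=1$ in both appendices.

### A.1. Proof of Theorem 1

For $x\in[0,1]$, write $f''(i+x)=2v_i(x)-1$, where $0\le v_i\le1$. Define
$$a_i=\int_0^12(1-x)v_i(x)\,dx,\qquad b_i=\int_0^12xv_i(x)\,dx.$$
By Taylor's formula, $f(i)-2f(i+1)+f(i+2)=b_i+a_{i+1}-1$. We can match $m_1$ and $m_2$ by adding a linear function to $f$. The remaining interpolation conditions and the ATE then take the form
$$b_i+a_{i+1}=1+d_i\quad(i=1,\dots,n),\qquad\tau=t_0-(b_0+a_1-1).\tag{A.1}$$

Given $b_i=b\in[0,1]$, the sum $a_i+b_i=2\int v_i$ is largest when $v_i$ is the indicator of $[0,\sqrt b]$. The largest possible value of $a_i$ is thus $\psi(b)$. Applying this to $1-v_i$, and using convexity, shows that $a_i$ ranges over $[1-\psi(1-b),\psi(b)]$. This is a form of the two-point condition of Glaeser (1973).

We claim that the values of $a_i$ compatible with conditions $i,\dots,n$ form the interval $[1-y_i^-,y_i^+]$. For $i=n+1$ there is no condition, and the claim holds. If it holds for $i+1$, then $b_i$ ranges over $[1-w_i^-,w_i^+]\cap[0,1]$. This set is nonempty if and only if $w_i^+\ge0$ and $w_i^-\ge0$. Since $\psi$ is nondecreasing, the claim then holds for $i$. The formula for $I(m,1)$ follows from (A.1), as $b_0$ ranges freely over $[0,1]$.

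The length of the identified set is $y_1^++y_1^-$, which lies in $[1,2]$ by the claim. We have $y_i^+=y_i^-=1$ if and only if $d_i=0$ and $y_{i+1}^+=y_{i+1}^-=1$. Hence the length equals two if and only if all $d_i$ vanish.

For the last statement, let $\chi(x)=1-\psi(1-x)$. On $[0,1]$, this function is increasing and convex with $\chi(0)=0$, and hence superadditive. Suppose that $2-y_{i+1}^+-y_{i+1}^-\le1/4$ and $|d_i|\le1/2$. Then $(1-w_i^+)_++(1-w_i^-)_+\le3/4$. It follows that $w_i^\pm>0$ and $2-y_i^+-y_i^-\le\chi(3/4)=1/4$. The statement follows by induction. ∎

### A.2. Auxiliary results

We call the intervals $[x_j,x_{j+1}]$ cells. For $i=0,\dots,n$, let $M_i$ be the B-spline with knots $x_i,\dots,x_{i+r}$, normalized to integrate to one. We use the following standard facts (de Boor, 2001, Chapter IX):

- The integral $\int M_if^{(r)}$ equals $r!$ times the divided difference of $f$ at $x_i,\dots,x_{i+r}$.
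- The function $M_i$ is positive on $(x_i,x_{i+r})$ and zero elsewhere. It is a polynomial of degree less than $r$ on each cell, and a multiple of $(x-x_i)^{r-1}$ on its first cell.
- The functions $(x_{i+r}-x_i)M_i/r$ sum to at most one.
- The B-splines that do not vanish on a cell are linearly independent on it.

We also use the Remez inequality (Borwein and Erdélyi, 1995, Section 5.1). It implies that if $P$ is a polynomial of degree less than $r$ and $E$ is a measurable subset of an interval $A$, then $\sup_A|P|\le(4|A|/|E|)^{r-1}\sup_E|P|$.

On any one cell, the B-splines depend continuously on at most $2r-1$ gaps, all of which lie in the compact set $[1/L,1]$. The facts above therefore give the following bounds, with constants that do not depend on $G$.

**(B1)** $\sum_iM_i\le L$.

**(B2)** If $S=\sum_j\lambda_jM_j$ and $\lambda_i\ne0$, then $\sup_A|S|\ge c|\lambda_i|$ for every cell $A\subseteq[x_i,x_{i+r}]$. Hence, for all $T>0$,
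$$|\{x\in[x_i,x_{i+r}]:|S(x)|\le T\}|\le C(T/|\lambda_i|)^{1/(r-1)}.$$

**(B3)** For $0\le\ell\le1/(2L)$,
$$c\ell^r\le\int_{x_i}^{x_i+\ell}M_i\le C\ell^r,\qquad\int_{x_{i+1}}^{x_{i+1}+\ell}M_i\ge c\ell.$$

Let $D_i$ be $r!$ times the divided difference of $m_i,\dots,m_{i+r}$. A bounded function $u$ is the $r$th derivative of an interpolant of $m_1,\dots,m_G$ if and only if
$$\int uM_i=D_i,\qquad i=1,\dots,n.\tag{A.2}$$
Indeed, the first $r$ values can be matched by adding a polynomial, and (A.2) then matches the others one at a time. Let $q$ be the polynomial of degree less than $r$ that interpolates $m_1,\dots,m_r$. By Newton's formula, the implied ATE is
$$\tau=m_0-q(0)-(-1)^r\beta\int uM_0,\qquad\beta=\frac{x_1\cdots x_r}{r!}\in[L^{-r},1].\tag{A.3}$$

For $\lambda\in\mathbb R^n$, put
$$S_\lambda=\sum_{i=1}^n\lambda_iM_i,\qquad J(\lambda)=\lambda'D+\|M_0-S_\lambda\|_1.$$

**Lemma 1.** *Suppose that some $u$ with $\|u\|_\infty\le1$ satisfies (A.2). Then for every $\lambda$ and every $\delta\in(0,1]$, there is a vector $\tilde\lambda$ with*
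$$J(\tilde\lambda)\le J(\lambda)+C\delta,\qquad\sum_i|\tilde\lambda_i|\le\delta(4/\delta)^{r^n}.$$

*Proof.* Define the thresholds $T_k=\delta2^{-k}(4/\delta)^{r^k}$ for $k\ge0$. They satisfy $T_0=4$, $T_{k+1}\ge2T_k$, and $T_k^r/T_{k+1}=2(\delta2^{-k})^{r-1}$. Summing a geometric series gives
$$T_k\sum_{j>k}(T_k/T_j)^{1/(r-1)}\le C\delta2^{-k}.\tag{A.4}$$
Let $h(x,y)=|y|-u(x)y$. By (A.2),
$$J(\lambda)=\int uM_0+\int h\big(x,M_0(x)-S_\lambda(x)\big)\,dx.$$
We have $0\le h(x,y)\le2|y|$, and $h(x,y')\le h(x,y)$ whenever $y'$ lies between $0$ and $y$.

Order the coefficients so that $|\lambda_{(1)}|\le\dots\le|\lambda_{(n)}|$. Let $k$ be the largest index with $|\lambda_{(k)}|\le T_k$, with $k=0$ if there is none. If $k<n$, multiply $\lambda_{(k+1)},\dots,\lambda_{(n)}$ by
$$\nu=\max_{j>k}T_j/|\lambda_{(j)}|<1.$$
Then $\nu|\lambda_{(j)}|\ge T_j$ for all $j>k$, with equality for at least one $j$. This step therefore preserves the ordering, and strictly increases $k$.

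To bound its effect on $J$, write $M_0-S_\lambda=R-B$, where $B$ is the part of $S_\lambda$ that is rescaled. By (B1), $|R|\le LT_k$. The step replaces $R-B$ with $R-\nu B$. At points where $B=0$, nothing changes. At points where $\nu|B|\ge|R|$, the new value lies between zero and the old one, so the integrand does not increase. The remaining points form the set
$$E=\{x:0<\nu|B(x)|<|R(x)|\},$$
on which the new integrand is at most $4LT_k$. This set is covered by the supports of the rescaled B-splines. Applying (B2) to $\nu B$ on each of these supports gives
$$|E|\le C\sum_{j>k}(T_k/T_j)^{1/(r-1)}.$$
By (A.4), the step increases $J$ by at most $C\delta2^{-k}$.

Repeat the step until $k=n$. Each value of $k$ occurs at most once, so the total increase in $J$ is at most $C\delta$. The final coefficients satisfy $\sum_i|\tilde\lambda_i|\le nT_n\le\delta(4/\delta)^{r^n}$. ∎

### A.3. Proof of Theorem 2

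*Part (i).* Let $V(K')$ be the maximum of $\int uM_0$ subject to (A.2) and $\|u\|_\infty\le K'$. In view of (A.3), it suffices to bound $V(1+\epsilon)-V(1)$ for $\epsilon>0$. The minimum is handled by replacing $m$ with $-m$. Put $\delta=4\epsilon^\gamma$. If $\delta>1$, the trivial bound $2+\epsilon$ is enough, so suppose that $\delta\le1$.

The set of vectors $(\int uM_i)_{i=0}^n$ with $\|u\|_\infty\le1$ is compact and convex. It contains $(V(1),D)$ but not $(V(1)+\delta,D)$. By strict separation, there is a vector $(\lambda_0,\lambda)$ with
$$\lambda_0(V(1)+\delta)-\lambda'D>\|\lambda_0M_0-S_\lambda\|_1\ge\lambda_0V(1)-\lambda'D.$$
Thus $\lambda_0>0$, and normalizing it to one gives $J(\lambda)<V(1)+\delta$. Take $\tilde\lambda$ from Lemma 1. For any $u$ that satisfies (A.2) and $\|u\|_\infty\le1+\epsilon$,
$$\int uM_0=\tilde\lambda'D+\int u(M_0-S_{\tilde\lambda})\le J(\tilde\lambda)+\epsilon\Big(1+\sum_i|\tilde\lambda_i|\Big).$$
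Since $(4/\delta)^{r^n}=1/\epsilon$, the right-hand side is at most $V(1)+C\delta+\epsilon$, as required.

*Part (ii).* Let $u^0=(-1)^i$ on $[x_i,x_{i+1})$ for $i=0,\dots,n-1$, and $u^0=(-1)^n$ on $[x_n,\infty)$. Suppose that $\|u\|_\infty\le1$ and $\int uM_i=\int u^0M_i$ for $i=1,\dots,n$. The condition for $i=n$ forces $u=u^0$ almost everywhere on $[x_n,x_G]$. The conditions for $i=n-1,\dots,1$ then force the same on each preceding cell, down to $[x_1,x_2]$. Since $u^0=1$ on $[0,x_1)$, it follows that $u^0$ maximizes $\int uM_0$ among these functions.

Obtain $u^1$ from $u^0$ by reversing the sign on $[x_i,x_i+\ell_i]$ for $i=1,\dots,n$, with lengths $\ell_i\le1/(2L)$ to be chosen. Define
$$Q_i=\sum_{j=i+1}^n(-1)^{j-i-1}\int_{x_j}^{x_j+\ell_j}M_i.$$
Then $\int(u^1-u^0)M_0=2Q_0$. For $1\le i<n$, we have $\int(u^1-u^0)M_i=0$ if and only if
$$\int_{x_i}^{x_i+\ell_i}M_i=Q_i.\tag{A.5}$$

By (B1) and (B3), there are constants $\zeta\in(0,1/(2L)]$ and $C_1\ge1$, depending only on $(r,L)$, with the following property. If $\ell_{i+1}\le\zeta$ and $\ell_{j+1}\le\zeta\ell_j$ for $i<j<n$, then the first term dominates $Q_i$, so that $c\ell_{i+1}\le Q_i\le C\ell_{i+1}$. Moreover, (A.5) then has a solution $\ell_i\le1/(2L)$, and it satisfies $\ell_{i+1}/C_1\le\ell_i^r\le C_1\ell_{i+1}$.

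Fix $0<a\le\zeta/C_1^2$, set $\ell_n=a^{r^{n-1}}$, and solve (A.5) for $i=n-1,\dots,1$. By backward induction,
$$C_1^{-1}a^{r^{i-1}}\le\ell_i\le C_1a^{r^{i-1}}.$$
Indeed, these bounds for the indices above $i$ imply $\ell_{i+1}\le C_1a\le\zeta$ and $\ell_{j+1}/\ell_j\le C_1^2a\le\zeta$. The property above therefore applies, and it gives the bounds for $i$ because $C_1^{2/r}\le C_1$. We conclude that
$$\int(u^1-u^0)M_0\ge ca,\qquad\left|\int(u^1-u^0)M_n\right|\le C\ell_n^r=Ca^{r^n}.$$

Let $f^0$ and $f^1$ have $r$th derivatives $u^0$ and $u^1$, and vanish at $x_1,\dots,x_r$. By (A.5), they agree at $x_1,\dots,x_{G-1}$. Since $\prod_{j=n}^{G-1}(x_G-x_j)\le r!$, they differ at $x_G$ by at most $Ca^{r^n}$. Take $a=a_0\epsilon^\gamma$, with $a_0\le\zeta/C_1^2$ small enough that $Ca_0\le1$. The difference at $x_G$ is then at most $\epsilon$. Set $\mu^j(x)=f^j(-x)$ for $x<0$, and $\mu^j(x)=0$ for $x\ge0$. The claim follows from (A.3). ∎

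## B. Proofs of Results in Section 5

The lower bounds for CIs use the argument of Pratt (1961). Suppose that $t$ is the ATE under some $\mu'\in\mathcal M_r(1)$. Suppose also that the means under $\mu'$ and $\mu$, each divided by its standard error, are at Euclidean distance at most $b$. If $\mathcal C$ is honest, rejecting when $t\notin\mathcal C$ is a level $\alpha$ test of $\mu'$. The Neyman–Pearson lemma gives
$$P_\mu(t\in\mathcal C)\ge\Phi(z_{1-\alpha}-b).\tag{B.1}$$
By Fubini's theorem, $\mathcal E_\mu(\mathcal C)$ is the integral of the left-hand side over $t\notin I(m,1)$.

### B.1. Proof of Proposition 1

Since $K^*$ is a seminorm, $|K^*(\bar Y,t)-K^*(m,t)|\le W$ for all $t$. This proves the coverage statement. It also shows that $\widehat{\mathcal C}\subseteq I(m,1+\kappa+W)$, so that $\mathcal E_\mu(\widehat{\mathcal C})\le\rho_m(\kappa+\mathbb EW)$ by Jensen's inequality.

Let $\phi$ be a smooth function supported in $(-1/2,1/2)$ with $\phi(0)=1$. For any vector $e$, the function $\sum_ge_g\phi(L(x-x_g))$ interpolates $e$, so
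$$K^*(e,0)\le C\max_g|e_g|.\tag{B.2}$$
Hence $\mathbb EW\le Cs\sqrt{\log G}$, and $\kappa\le\mathbb EW/\alpha$ by Markov's inequality. Therefore
$$\mathcal E_\mu(\widehat{\mathcal C})\le\rho_m\big(Cs\sqrt{\log G}\big),\tag{B.3}$$
and the upper bound follows from concavity of $\rho_m$.

For the lower bound, put $\epsilon=s/(LG^{r+1/2})$. Let $t\in I(m,1+\epsilon)$, let $f$ attain $K^*(m,t)$, and let $P$ be the Taylor polynomial of $f$ at zero of degree $r-1$. The function $\tilde f=P+(f-P)/(1+\epsilon)$ satisfies
$$\|\tilde f^{(r)}\|_\infty\le1,\qquad\tilde f(0)=f(0),\qquad|\tilde f(x_g)-m_g|\le\epsilon G^r\quad(g=1,\dots,G).$$
Let $\mu'(x)$ equal $\tilde f(-x)$ for $x<0$ and $\mu(x)$ for $x\ge0$. Then (B.1) applies with $b=1$. Integrating over $t$ gives $\mathcal E^*_\mu\ge\Phi(z_{1-\alpha}-1)\rho_m(\epsilon)$, and the bound follows from concavity. ∎

### B.2. Proof of Theorem 3

Under our normalization, $s=\eta$. The upper bound for $\widehat{\mathcal C}$ follows from (B.3) and Theorem 2(i), since $\eta\sqrt{\log G}\le1$ and $(\log G)^\gamma\le C$.

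For estimation, let $\widehat m$ be a measurable minimizer of $\max_g|\bar Y_g-\widehat m_g|$ subject to $\underline K(\widehat m)\le1$, and let $\widehat I=I(\widehat m,1)$. By (B.2), $W'=K^*(\widehat m-m,0)$ is at most $C\max_g|e_g|$. We have $I(\widehat m,1)\subseteq I(m,1+W')$, and the same holds with $m$ and $\widehat m$ exchanged. Thus
$$d_H(\widehat I,I(m,1))\le\max\{\rho_m(W'),\rho_{\widehat m}(W')\}.$$
Theorem 2(i) and Jensen's inequality give the upper bound.

For the lower bounds, take $\mu^0$ and $\mu^1$ from Theorem 2(ii) with $\epsilon=\eta/L\le s_G$. Every $t$ between their ATEs is the ATE under a convex combination of the two functions. Hence (B.1) holds at $\mu^0$ with $b=1$, and $\mathcal E^*_{\mu^0}\ge c\eta^\gamma$. Finally, the two identified sets are at Hausdorff distance at least $c\eta^\gamma$, while the total variation distance between the two distributions is at most $2\Phi(1/2)-1$. The risks of any estimator at $\mu^0$ and $\mu^1$ therefore sum to at least $2\Phi(-1/2)c\eta^\gamma$. ∎

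### B.3. Proof of Theorem 4

*Part (i).* By Proposition 1, it suffices to show that $\rho_m(\epsilon)\asymp\epsilon^{1/2^{k(m)}}$ as $\epsilon\to0$, where the implied constants may depend on $m$. Raising the bound to $1+\epsilon$ multiplies each $d_i$ by $1-\theta$, with $\theta=\epsilon/(1+\epsilon)$. Let $w_i(\theta)$ and $y_i(\theta)$ be the resulting values along one chain. Since $\psi$ is concave and nondecreasing on $[0,\infty)$, backward induction gives
$$w_i(\theta)\ge(1-\theta)w_i(0)+\theta,\qquad y_i(\theta)\ge(1-\theta)y_i(0)+\theta.$$
In particular, $h_i=y_i(\theta)-y_i(0)$ is nonnegative.

We also have $w_i(\theta)-w_i(0)=h_{i+1}+O(\theta)$. If $w_i(0)<1$, this difference is at least $(1-w_i(0))\theta$, and so it is of exact order $h_{i+1}+\theta$. The shape of $\psi$ now gives three cases:

- If $w_i(0)\ge1$, then $h_i=0$.
- If $0<w_i(0)<1$, then $h_i\asymp h_{i+1}+\theta$.
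- If $w_i(0)=0$, then $h_i\asymp(h_{i+1}+\theta)^{1/2}$.

By Theorem 1, $\rho_m(\epsilon)$ is the sum of the values of $h_1$ for the two chains and a term in $[\epsilon,2\epsilon]$. The claim follows.

*Part (ii), lower bound.* Let $\psi_j$ denote the $j$th iterate of $\psi$. For $x\ge0$, we have $\psi_j(x)\le4(x/4)^{1/2^j}$, and the ratio of the two sides tends to one as $x\downarrow0$. Let hats denote sample analogs.

Take $m^0$ with $d=(0,\dots,0,-1)$. For fixed $b>0$, let $m^b=m^0+b\operatorname{Cov}(\bar Y,\widehat d_n)/\omega$. The standardized distance between $m^b$ and $m^0$ equals $b$. Under $m^b$, we have $d_n=-1+b\omega$, while $t_0$ and the other $d_i$ change by $O(\omega)$.

Consider the recursion (4.1) at $m^b$. One chain starts at $y_n^-=1$, and stays within $O(\omega)$ of one. The other starts at $y_n^+=\psi(b\omega)$, which is of larger order than $\omega$, and so it ends at $(1+o(1))4(b\omega/4)^\gamma$. All $w_i^\pm$ are positive for large $N$. At $m^0$, the two chains end at one and zero. Thus $I(m^b,1)$ is nonempty, and it extends beyond one endpoint of $I(m^0,1)$ by $(1+o(1))4(b\omega/4)^\gamma$.

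For $v>0$, let $t_v$ be the point at distance $4(v\omega/4)^\gamma$ beyond that endpoint. For every $b>v$, it eventually belongs to $I(m^b,1)$. By (B.1), any sequence of honest CIs satisfies $\liminf P_{m^0}(t_v\in\mathcal C)\ge\Phi(z_{1-\alpha}-v)$. Fatou's lemma then gives
$$\liminf\frac{\mathcal R}{4(\omega/4)^\gamma}\ge\int_0^\infty\Phi(z_{1-\alpha}-v)\,\gamma v^{\gamma-1}dv=\mathbb E\left[(Z+z_{1-\alpha})_+^\gamma\right].$$

*Part (ii), upper bound.* Let $\ell=\omega\log(1/\omega)$. Let $A$ be the event that $\widehat t_0$ and all $\widehat d_i$ are within $\ell$ of their population values. The probability $p$ of its complement does not depend on $\mu$, and is $o(\omega)$. Put $z=z_{1-\alpha+p}$, and define
$$\widehat y_n^\pm=\psi(1\pm\widehat d_n+z\omega),\qquad\widehat y_i^\pm=\psi(\widehat y_{i+1}^\mp\pm\widehat d_i+\ell)\quad(i<n),$$
$$\mathcal C=\left[\widehat t_0-\widehat y_1^+-\ell,\ \ \widehat t_0+\widehat y_1^-+\ell\right].$$

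Let $Z=(\widehat d_n-d_n)/\omega$. On $A$, the endpoint of $\mathcal C$ computed from $\widehat y_n^\pm$ lies weakly beyond the corresponding endpoint of the identified set whenever $\pm Z+z\ge0$. Also on $A$, both endpoints are within $o(1)$ of their population values, uniformly in $\mu$, because $\psi$ is uniformly continuous. The identified set has length at least one. As in Imbens and Manski (2004), it follows that for large $N$ only the endpoint nearer to $\tau$ can cause non-coverage on $A$. The non-coverage probability is thus at most $p+\Phi(-z)=\alpha$.

To bound the excess length, note that $\psi(x+y)\le\psi(x)+\psi(y)$ for all real $x$ and $y$. Apply this inequality at each step of the recursion. On $A$, the endpoint computed from $\widehat y_n^\pm$ then overshoots by at most
$$\psi_n\big(\omega(\pm Z+z)\big)+\sum_{j=1}^{n-1}\psi_j(2\ell)+2\ell.$$
For a sign with $\pm d_n\ge0$, the first term can be dropped, since $\widehat y_n^\pm\le1=y_n^\pm$. The other terms are $O(\ell^{2\gamma})=o(\omega^\gamma)$. Outside $A$, the length of $\mathcal C$ is at most $2+2\ell$. Therefore, uniformly in $\mu$,
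$$\mathcal E_\mu(\mathcal C)\le4(\omega/4)^\gamma\,\mathbb E\left[(Z+z)_+^\gamma\right]+o(\omega^\gamma).$$
Since $z\to z_{1-\alpha}$, this matches the lower bound. ∎
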